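\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Iterative Direct Advantage Policy Optimization Takes Exponential Time On-Policy and Polynomial Time with Mixed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Advantage Policy Optimization (DAPO) regresses a policy log-ratio onto the advantage divided by a coefficient $\beta$, without a partition function or importance weights. One exact round is known to improve the policy for every full-support sampling distribution. We show that over many rounds the sampling distribution decides between polynomial time, exponential time and failure. With on-policy sampling, the worst-case number of rounds needed to reach accuracy $\eps$ is $\exp\big((1+o(1))\sqrt{2(1-\eps)/\beta}\big)$ as $\beta\to0$. A deterministic problem with $H$ states and three actions can already require $2^{H-1}$ rounds, where policy mirror descent requires $O(H)$. Sampling only from the base policy is also exponentially slow. However, mixing a fraction $\alpha\le1/2$ of base-policy samples into the on-policy samples gives accuracy $\eps$ in $O((D+H\log(1/\alpha))/\eps)$ rounds for every $\beta\le1$. Here $H$ is the horizon and $D$ is the negative log-likelihood of optimal behavior under the base policy. This guarantee tolerates critic error, and no replay scheme improves its dependence on $D$ by more than a logarithmic factor. We also find a transition at sampling temperature one: every higher temperature converges in polynomial time, and every lower temperature can converge to a suboptimal policy.
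\end{abstract}

\section{Introduction}

Reinforcement learning for large language models is often carried out by regression. The ideal update is policy mirror descent (PMD), $\pi^+\propto\pi\exp(A^\pi/\beta)$, but its normalizing constant is hard to estimate when $\beta$ is small. Direct Advantage Policy Optimization, introduced by Liu et al.\ \cite{dapo}, omits the constant. It fits $\log(\pi^+/\pi)$ to $A^\pi/\beta$ by least squares, on actions drawn from a sampling distribution $\nu$. A response-level version of the same loss was used to train Kimi k1.5 \cite{kimi}.

Liu et al.\ prove that the exact minimizer improves on $\pi$ for \emph{every} full-support $\nu$. They leave open which $\nu$ is best and how far repeated rounds can go. Monotonic improvement settles neither question. An increasing sequence of values can rise very slowly, and it can have the wrong limit.

We answer both questions for exact minimization, the setting of their theorem. The answers come from an asymmetry in the update. A bad action loses log-probability at a rate of order $1/\beta$, as in PMD. A good action gains log-probability only at a logarithmic rate whenever other actions at the same state are still competing, even if those actions are almost tied. In a multi-step problem the correct step may look bad until the later steps have been learned. It must then recover slowly what it lost quickly, and these delays multiply along the solution. Our contributions are as follows.

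\begin{itemize}
\item We determine the worst-case round complexity of on-policy DAPO, including the constant in the exponent (Theorem~\ref{thm:on}). The lower bound holds with an exact critic and deterministic transitions. A polynomially small critic error raises the exponent from order $\beta^{-1/2}$ to nearly $\beta^{-1}$ (Theorem~\ref{thm:noise}).

\item We prove that mixing on-policy and base-policy samples gives an $O(1/K)$ rate in every finite-horizon MDP (Theorem~\ref{thm:mix}). The bound is uniform in $\beta$ and logarithmic in the mixing fraction and in the base probabilities. The mixture can be exponentially faster than both of its components (Corollary~\ref{cor:sep}).

\item We show that temperature one is critical. Any higher sampling temperature gives polynomial convergence, while any lower one can prevent convergence to the optimum in a three-armed bandit (Theorem~\ref{thm:temp}).
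\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Sampling distribution $\nu_k$ & Worst-case rounds to accuracy $\eps$ & Result\\
\midrule
On-policy, $\pi_k$ & $\exp\big((1+o(1))\sqrt{2(1-\eps)/\beta}\big)$ & Theorem~\ref{thm:on}\\
Offline, $\pi_0$ & at least $\sqrt\beta\,e^{D/4}/20-8$ & Theorem~\ref{thm:off}\\
Temperature $\tau<1$ & $\infty$ & Theorem~\ref{thm:temp}\\
Temperature $\tau>1$, $\kappa=1-1/\tau$ & $\tilde O\big((\beta D+H|\mathcal A|^{\kappa}/\kappa)/\eps\big)$ & Theorem~\ref{thm:temp}\\
Mixed, $(1-\alpha)\pi_k+\alpha\pi_0$ & $O\big((D+H\log(1/\alpha))/\eps\big)$ & Theorem~\ref{thm:mix}\\
\bottomrule
\end{tabular}
\caption{\textbf{Round complexity of iterative DAPO} with an exact critic, small $\beta$ and $\eps\le1/2$. The first row is over problems with $H,D\le1/\beta$. Exact PMD needs $O((\beta D+H)/\eps)$ rounds.}
\end{table}

\subsection{Related Work}

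\paragraph{Regression without the partition function}
The stationarity condition of DAPO and the sign of its multiplier are due to \cite{dapo}. For a single state with $\nu=\pi$, Xu et al.\ \cite{xu} and Sakhi et al.\ \cite{sakhi} solve this condition,
\[
\log\frac{\pi^+(a)}{\pi(a)}+\lambda\,\frac{\pi^+(a)}{\pi(a)}=\frac{A^\pi(a)}{\beta},
\]
with the Lambert function. They observe that it tempers large advantages, and interpret this as a stabilizing $\chi^2$ penalty or as pessimism. Xu et al.\ also give a one-step finite-sample bound. Both analyses concern bandits. We show that the same tempering has an exponential cost in multi-step problems. To our knowledge, ours are the first global rates and lower bounds for this loss in general MDPs.

\paragraph{Mirror descent and policy gradient}
Exact PMD with the KL divergence converges at rate $O(1/K)$, with a bound that only improves as the step size $1/\beta$ grows \cite{agarwal,xiao}. We borrow from these proofs the device of charging error terms to the increase in value. DRO \cite{dro}, REBEL \cite{rebel} and GGPO \cite{ggpo} learn or cancel the normalizing constant. Their exact minimizer is the PMD update, so our lower bounds do not apply to them. Li et al.\ \cite{li} showed that softmax policy gradient can take exponential time, using a chain whose states delay one another. We use a chain for the same purpose, but the delay has a different cause. There, gradients vanish with the action probabilities. Here, every state is updated to an exact minimizer.

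\paragraph{The role of the sampler}
Samplers affect the speed of online DPO in bandits \cite{shi}, and stale data can accelerate reward-weighted fine-tuning \cite{wang}. Mixing offline and online data is a standard way to obtain statistical coverage \cite{song,rebel}. Our separation involves no statistical error. It arises because the sampler changes the minimizer itself.

\section{Preliminaries}

\paragraph{Step-level MDP}
We consider a finite episodic MDP with initial distribution $\mu$ and at most $|\mathcal A|$ actions at each state. For a language model, a state is a partial solution and an action is the next step. Our upper bounds allow stochastic transitions. Our lower bounds use deterministic transitions and terminal rewards only.

\paragraph{Value functions}
Let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be the unregularized value, action-value and advantage functions, with $V^\pi=0$ at terminal states. As in \cite{dapo}, $\E^\pi_\rho[f(s,a)]$ denotes the expected \emph{sum} of $f(s_t,a_t)$ along an episode of $\pi$ started from $\rho$.

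\begin{assumption}
Every episode, from every state, has at most $H$ steps, and $0\le Q^\pi\le1$ for every policy $\pi$. The base policy $\pi_0$ has full support. The coefficient $\beta$ lies in $(0,1]$, and we write $\eta=1/\beta$.
\end{assumption}

\paragraph{Performance difference lemma}
For any two policies and any initial distribution $\rho$ \cite{kakade},
\begin{equation}\label{eq:pdl}
V^{\pi'}(\rho)-V^\pi(\rho)=\E^{\pi'}_\rho[A^\pi(s,a)].
\end{equation}

\paragraph{Optimal policy}
Fix a deterministic policy $\pi^*$ that is optimal from every state, with actions $a^*_s$ and value $V^*$. We measure the quality of the base policy by
\[
D:=\E^{\pi^*}_\mu\big[\log(1/\pi_0(a|s))\big].
\]
This is the KL divergence between the trajectory laws of $\pi^*$ and $\pi_0$. For uniform $\pi_0$ it is at most $H\log|\mathcal A|$.

\section{Iterative Direct Advantage Policy Optimization}

Section~\ref{sec:update} describes the update, Section~\ref{sec:rules} defines the sampling rules, and Section~\ref{sec:theory} states the main theorems. Proofs are in the Appendix.

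\subsection{Policy Objective}\label{sec:update}

Write $V^k,Q^k,A^k$ for the value functions of $\pi_k$, and $\Delta_k=V^*(\mu)-V^k(\mu)$ for its optimality gap. In round $k$ a critic supplies $\hat Q^k\in[0,1]$ with $\|\hat Q^k-Q^k\|_\infty\le\sigma$. We set $\hat A^k(s,a)=\hat Q^k(s,a)-\E_{a'\sim\pi_k(\cdot|s)}\hat Q^k(s,a')$, so that $|\hat A^k|\le1$ and $|\hat A^k-A^k|\le2\sigma$. The critic is exact ($\sigma=0$) unless stated otherwise. Given a full-support sampling policy $\nu_k$, the update at each state is
\begin{equation}\label{eq:dapo}
\text{Iterative DAPO:}\qquad
\pi_{k+1}(\cdot|s)=\argmin_{\pi(\cdot|s)}\ \E_{a\sim\nu_k(\cdot|s)}\left[\Big(\eta\hat A^k(s,a)-\log\frac{\pi(a|s)}{\pi_k(a|s)}\Big)^2\right].
\end{equation}
For $\sigma=0$ this is the exact DAPO of \cite{dapo} with $\pi_k$ as reference policy. Define the log-ratio and the residual
\[
u_k(s,a)=\log\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)},\qquad p_k(s,a)=\eta\hat A^k(s,a)-u_k(s,a).
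\]
When $k$ and $s$ are fixed we drop them and write $\pi,\pi^+$ for $\pi_k,\pi_{k+1}$. The first lemma is essentially contained in \cite{dapo}.

\begin{lemma}[One round]\label{lem:one}
The minimizer $\pi^+$ is unique. It is the only full-support distribution for which some $\lambda=\lambda_k(s)\ge0$ satisfies
\begin{equation}\label{eq:kkt}
p(a)=\lambda\,\pi^+(a)/\nu(a)\qquad\text{for all }a.
\end{equation}
In particular $u\le\eta\hat A$. With $\chi=\chi_k(s):=\sum_a\pi^+(a)^2/\nu(a)\ge1$, we also have
\begin{equation}\label{eq:gain}
\eta\,\E_{\pi^+}[\hat A]-\KL(\pi^+\|\pi)=\lambda\chi .
\end{equation}
\end{lemma}

The next lemma bounds the multipliers in total and reduces convergence to a bound on the residuals of the optimal actions.

\begin{lemma}[Many rounds]\label{lem:budget}
Let $\sigma\ge0$, $K\ge1$ and $R=1+2HK\sigma$. For all $k,s,a$,
\begin{gather}
V^{k+1}(s)-V^k(s)\ge\beta\lambda_k(s)\chi_k(s)-2H\sigma,\label{eq:mono}\\
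\beta\sum_{k<K}\lambda_k(s)\le R,\qquad \sum_{k=1}^{K-1}\big|\hat A^k(s,a)-\hat A^{k-1}(s,a)\big|\le4R,\label{eq:budget}\\
\sum_{k<K}\Delta_k\le\beta D+\E^{\pi^*}_\mu\Big[\beta\sum_{k<K}p_k(s,a)\Big]+2HK\sigma.\label{eq:regret}
\end{gather}
If $\sigma=0$, then $\Delta_k$ is nonincreasing, so the left side of \eqref{eq:regret} is at least $K\Delta_K$.
\end{lemma}

Since $u\le\eta\hat A$, an action with advantage $-x$ loses at least $x/\beta$ in log-probability. Gains can be far smaller.

\begin{lemma}[Speed limit]\label{lem:speed}
Let $E$ be a set of actions on which $\eta\hat Q$ takes values in an interval of length one. Let $v>0$ be the variance of $\eta\hat Q$ under $\pi(\cdot\,|E)$. Then
\begin{equation}\label{eq:var}
\pi(E)\,v\le8\,\E_\pi[p].
\end{equation}
If moreover $\pi(E)\ge1/2$ and $\pi/M\le\nu\le M\pi$, then every action $a$ satisfies
\begin{equation}\label{eq:cap}
u(a)\le\log(16M^2\eta/v).
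\end{equation}
\end{lemma}

For example, let two likely actions differ in value by only $\beta^{10}$. Under on-policy sampling, no action can then gain more than $O(\log(1/\beta))$ in log-probability, however large its advantage.

\subsection{Sampling Rules}\label{sec:rules}

We compare four kinds of sequences $(\nu_k)$. All conditions are imposed at every state and round.
\begin{itemize}
\item \textbf{$M$-on-policy:} $\pi_k/M\le\nu_k\le M\pi_k$, where $M\ge1$. The case $M=1$ is on-policy sampling. The implementation in \cite{dapo} draws $M$ candidate steps and weights the set $S$ of distinct ones uniformly. The expected weight $\E[\mathbf 1\{a\in S\}/|S|]$ is $M$-on-policy.
\item \textbf{Offline:} $\nu_k=\pi_0$.
\item \textbf{$\alpha$-mixed:} $\nu_k\ge\max\{\pi_k/2,\alpha\pi_0\}$, where $0<\alpha\le1/2$. The main example is $(1-\alpha)\pi_k+\alpha\pi_0$.
\item \textbf{Temperature $\tau$:} $\nu_k\propto\pi_k^{1/\tau}$.
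\end{itemize}

\begin{remark}[The benchmark]\label{rem:pmd}
Let $Z=\E_\pi e^{\eta A}$. By \eqref{eq:gain} and the Gibbs variational principle, $\lambda\le\log Z$ for every $\nu$. For $\nu=\pi e^{\eta A}/Z$, condition \eqref{eq:kkt} holds with $\pi^+=\nu$ and $\lambda=\log Z$. This $\nu$ therefore maximizes the one-round lower bound $\beta\lambda$ of \cite{dapo}, and it turns DAPO into PMD. Lemma~\ref{lem:budget} then recovers the familiar bound $\Delta_K\le(\beta D+H)/K$ \cite{agarwal}. But it requires sampling from the very policy being computed, or using weights that vary by up to $e^{1/\beta}$.
\end{remark}

\subsection{Theoretical Analysis}\label{sec:theory}

Let $K_M(\beta,\eps)$ be the supremum of $\min\{K:\Delta_K\le\eps\}$ over all MDPs and base policies with $H,D\le1/\beta$, and over all $M$-on-policy sequences. PMD solves every such problem in $O(1/(\beta\eps))$ rounds.

\begin{theorem}[On-policy sampling]\label{thm:on}
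Let $M\ge1$ and $\eps\in(0,1)$. In every MDP, if $\nu_k\ge\pi_k/M$ for all $k$, then $\Delta_K\le\eps$ as soon as
\begin{equation}\label{eq:onupper}
K\ \ge\ \frac{3}{\eps}\Big(D+\frac{MH}{\beta}\Big)\exp\sqrt{1+\frac{2(1-\eps)}{\beta}}.
\end{equation}
The exponent is sharp:
\begin{equation}\label{eq:law}
\lim_{\beta\to0}\ \sqrt\beta\,\log K_M(\beta,\eps)=\sqrt{2(1-\eps)}.
\end{equation}
The instances that give the lower bound are hard for every $M$-on-policy sequence.
\end{theorem}

In other words, the worst-case gap after $K$ rounds behaves like $1-\frac\beta2\log^2K$. Here is an informal explanation. The variance in Lemma~\ref{lem:speed} can be held near $1/K$ for $K$ rounds, which limits recovery to about $\log K$ per round. An action that has advantage $-dx$ for $K$ rounds loses $K\,dx/\beta$, so it needs $dK=K\,dx/(\beta\log K)$ further rounds to recover. Integrating gives $x=\frac\beta2\log^2K$. The upper bound uses the solution of this equation as a potential function.

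Adding base-policy samples removes the exponential factor.

\begin{theorem}[Mixed sampling]\label{thm:mix}
In every MDP, for every $\beta\in(0,1]$, every $\alpha$-mixed sequence and every $K\ge1$,
\[
\Delta_K\le\frac{10\,\big(D+H\log(2/\alpha)\big)}{K}.
\]
With critic error $\sigma\ge0$,
\[
\frac1K\sum_{k<K}\Delta_k\le10\,\big(D+H\log(2/\alpha)\big)\Big(\frac1K+2H\sigma\Big).
\]
\end{theorem}

The bound contains no concentrability coefficient and does not count states or actions. It remains polynomial when $\alpha$ is exponentially small. The reason is visible in \eqref{eq:kkt}: the residual of an action is of order at most $\lambda$ until its probability overtakes its sampling weight. A suppressed action therefore returns to the level $\alpha\pi_0(a|s)$ as fast as under PMD, and only the final $\log(1/(\alpha\pi_0(a|s)))$ units of log-probability are slow. The action may be suppressed many times, but its advantage has bounded variation by \eqref{eq:budget}, which bounds the total cost of all recoveries.

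\begin{theorem}[Transition at temperature one]\label{thm:temp}
Let $\nu_k\propto\pi_k^{1/\tau}$.
\begin{enumerate}
\item[(a)] If $\tau>1$ and $\kappa=1-1/\tau$, then in every MDP
\[
\Delta_K\le\frac1K\left[\beta D+\frac{9H|\mathcal A|^\kappa}{\kappa}\log\Big(1+D+\frac{K+|\mathcal A|^\kappa}{\beta}\Big)\right].
\]
\item[(b)] If $0<\tau<1$ and $\beta\le1/8$, then the bandit with rewards $(1,\frac12,0)$ has a full-support base policy for which $\Delta_k>1/2$ for all $k$. The probability of the optimal arm tends to zero doubly exponentially.
\end{enumerate}
\end{theorem}

In (a), taking $\kappa$ of order $1/\log|\mathcal A|$ makes the dependence on the number of actions logarithmic. In (b), every round satisfies the hypotheses of the monotonic improvement theorem of \cite{dapo}, and the optimal arm always has advantage above $1/2$.

\section{Hard Instances}

This section gives the constructions behind the lower bounds for on-policy and offline sampling.

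\subsection{Setup}

\paragraph{The chain}
Let $\beta\le1/2$. Fix $m\ge0$, $\gamma>0$ and $L_1,\dots,L_m>0$, and put
\begin{equation}\label{eq:chain}
T_j=(1+\gamma)^j,\qquad x_0=0,\qquad x_j=x_{j-1}+\beta(\gamma L_j+3).
\end{equation}
We require $x_m<1$. The nonterminal states are $s_m,\dots,s_0$, and the episode starts at $s_m$. Each state has an action $\go$ and some \emph{exits}, which end the episode. At $s_j$ with $j\ge1$, the action $\go$ leads to $s_{j-1}$ with no reward, and each exit pays a reward in $[x_j-\beta,x_j]$. At $s_0$, the action $\go$ ends the episode with reward $1$, and the exits pay $0$. Thus one may answer early for partial credit that decreases with length, or finish the derivation for full credit.

\paragraph{Base policy}
We take $\pi_0(\go|s_j)=\beta$. Hence $H=m+1$, $V^*=1$ and $D=H\log\eta$. The exits will be nearly tied, so that Lemma~\ref{lem:speed} limits the growth of $\go$. The next lemma turns such a limit into a delay.

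\begin{lemma}[Delays multiply]\label{lem:chain}
Suppose that at each $s_j$ with $j\ge1$ the critic is exact on $\go$ and takes values in $[x_j-\beta,x_j]$ on the exits. Suppose also that for all $j\ge1$ and all integers $0\le k<T_j$,
\begin{equation}\label{eq:hyp}
\max_{i\le k}\pi_i(\go|s_j)\le\beta\quad\Longrightarrow\quad u_k(s_j,\go)\le L_j.
\end{equation}
Then $V^k(s_m)\le x_m+\beta$ for all $k<T_m$.
\end{lemma}

\subsection{Main Results}

\paragraph{On-policy sampling}
Part (a) below is the lower bound in \eqref{eq:law}. It uses exponentially many exits. Part (b) shows that three actions suffice for an exponential bound, and that no bound uniform in $\beta$ exists even for $H=2$.

\begin{theorem}\label{thm:lower}
Fix $M\ge1$. The following statements hold for every $M$-on-policy sequence, with an exact critic.
\begin{enumerate}
\item[(a)] For each fixed $t\in(0,\sqrt2)$, as $\beta\to0$, there are chains with $H,D\le1/\beta$ on which $V^k(s_m)\le t^2/2+o(1)$ for all $k<\exp\big((t-o(1))/\sqrt\beta\big)$.
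\item[(b)] There is $\beta_0(M)>0$ such that, for all $\beta\le\beta_0(M)$ and $2\le H\le\beta^{-1/2}$, some chain with $H$ states and three actions has $\Delta_k\ge1/4$ for all
\[
k<\max\Big\{2,\ \frac{1}{4H^2\beta\log(1/\beta)}\Big\}^{H-1}.
\]
\end{enumerate}
\end{theorem}

The proof uses only that $\pi_0(\go|s_j)\le\beta$ and the distribution of the exit rewards. Splitting each exit into $\lceil1/\beta\rceil$ copies therefore gives (b) with a uniform base policy.

\paragraph{Critic error}
Near ties in the rewards are not needed if the critic is slightly wrong.

\begin{theorem}\label{thm:noise}
Let $0<\sigma\le\beta\le1/4$, $\nu_k=\pi_k$ and $m=\lfloor1/(4\beta\log(22/\sigma))\rfloor$. There are a three-action chain with $H=m+1$ and critics with error at most $\sigma$ such that $\Delta_k\ge1/4$ for all $k<2^m$.
\end{theorem}

For $\sigma=\beta^3$ the delay is $\exp(\Omega(\eta/\log\eta))$. On the same chain and at the same error level, Theorem~\ref{thm:mix} gives an average gap of $O(\beta)$ after $O(\beta^{-2})$ rounds of $\frac12$-mixed sampling.

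\paragraph{Offline sampling and replay}
A fixed sampler is slow for a different reason: the probability of an action cannot rise far above its sampling weight while other actions compete.

\begin{theorem}\label{thm:off}
Let $K\ge1$, $D>0$ and $G=400(K+8)^2/\beta$. There is a three-armed bandit with $\pi_0(a^*)=e^{-D}$ on which $\Delta_K>1/2$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\nu_k=\pi_0$ for all $k$, and $D\ge2\log G$;
\item[(b)] each $\nu_k$ is a convex combination of $\pi_0,\dots,\pi_k$, and $D\ge(K+1)\log G$.
\end{enumerate}
\end{theorem}

By (a), offline sampling needs more than $\sqrt\beta e^{D/4}/20-8$ rounds. By (b), every replay scheme needs $\Omega(D/\log(D/\beta))$ rounds for large $D$. So the dependence on $D$ in Theorem~\ref{thm:mix} is optimal among such schemes up to this logarithm.

Now take $\beta=H^{-2}$. Start with equal probability in the chain of Theorem~\ref{thm:lower}(b) or in the bandit of Theorem~\ref{thm:off}(a) with $D=H$. The two parts are updated independently, and the combined problem has $D=O(H\log H)$. Together with Theorem~\ref{thm:mix}, this gives the following.

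\begin{corollary}\label{cor:sep}
For all large $H$ there are an MDP with $H+1$ nonterminal states, three actions and deterministic transitions, and a base policy, with the following property at $\beta=H^{-2}$. Reaching $\Delta_K\le1/10$ takes $e^{\Omega(H)}$ rounds if $\nu_k=\pi_k$, takes $e^{\Omega(H)}$ rounds if $\nu_k=\pi_0$, and takes $O(H\log H)$ rounds if $\nu_k=(\pi_k+\pi_0)/2$.
\end{corollary}

\begin{remark}[Binary rewards]\label{rem:binary}
Suppose transitions are deterministic, the only reward is a terminal $0$ or $1$, and each state is fitted separately. Summing $u_k\le\eta A^k$ along every failed trajectory from $s$ gives $1-V^{k+1}(s)\le(1-V^k(s))e^{-V^k(s)/\beta}$ for every sampler. The slowdown is absent in this special case.

It returns if the binary reward is random, or if the policy is shared across queries. For the latter, draw a query $\xi$ uniformly from $(0,1]$ and replace each terminal reward $r$ of the chain by $\mathbf 1\{\xi\le r\}$. There are finitely many types of query. Restrict to policies and samplers that ignore $\xi$; this class contains a policy that solves every query. The exact per-query advantages average to those of the chain, so the averaged squared loss differs from \eqref{eq:dapo} by a constant. The iterates are the same, and Theorem~\ref{thm:lower} applies.
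\end{remark}

\section{Discussion, Limitations, and Future Work}

Omitting the partition function preserves monotonic improvement for every sampler, but it does not preserve the convergence rate of mirror descent. Fresh samples let the policy move far from the base model, and base-policy samples let it recover steps that it has discarded. Either source alone can be exponentially slow. Together they give an $O(1/K)$ rate with no change to the loss.

These results have three limitations. First, like the theorem of \cite{dapo}, they concern the exact minimizer of the population loss. We allow critic error, but we do not model finite-sample regression, incomplete optimization or the filtering of states by advantage gap. In particular, a very small $\alpha$ would be invisible in a finite sample. Second, the on-policy lower bounds are asymptotic, and our constants give no useful bound at a value such as $\beta=0.01$. Third, the lower bounds need graded rewards, random rewards or parameter sharing (Remark~\ref{rem:binary}). Natural next steps are to extend Theorem~\ref{thm:mix} to function approximation, and to test whether base-model candidates help step-level training with length penalties or partial credit.

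\appendix
\newpage
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs}

At a fixed state $s$ we write $q_k=\pi_k(a^*_s|s)$ and $d_k=\log(1/q_k)\ge0$. When the action is omitted from $u_k$, $p_k$, $A^k$ or $\hat A^k$, it is $a^*_s$. Thus $u_k=d_k-d_{k+1}$ and $\E^{\pi^*}_\mu[d_0]=D$.

\subsection{Proof of Lemma \ref{lem:one}}
\begin{proof}
A distribution with a zero entry has infinite loss. In the variable $u$, the loss is coercive and the constraint set $\{\E_\pi e^u=1\}$ is closed, so a minimizer exists. The constraint has nonzero gradient, so the Lagrange condition \eqref{eq:kkt} holds for some real $\lambda$. All residuals have the sign of $\lambda$, and
\begin{equation}\label{eq:meanp}
\E_\pi[p]=-\E_\pi[u]=\E_\pi[e^u-1-u]\ge0.
\end{equation}
Hence $\lambda\ge0$. For $\lambda\ge0$, the equation $u(a)+\lambda e^{u(a)}\pi(a)/\nu(a)=\eta\hat A(a)$ has exactly one solution, which is strictly decreasing in $\lambda$. So only one $\lambda\ge0$ meets the constraint. Averaging \eqref{eq:kkt} under $\pi^+$ gives \eqref{eq:gain}, and $\chi\ge1$ by Cauchy--Schwarz.
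\end{proof}

\subsection{Proof of Lemma \ref{lem:budget}}
\begin{proof}
By \eqref{eq:gain}, every state $s'$ satisfies $\E_{a\sim\pi_{k+1}}A^k(s',a)\ge\beta\lambda_k(s')\chi_k(s')-2\sigma$. Apply \eqref{eq:pdl} from $s$ and keep only the first of the nonnegative terms $\beta\lambda_k\chi_k$. This gives \eqref{eq:mono}. Summing over $k$ gives the first part of \eqref{eq:budget}.

By \eqref{eq:mono}, the sequence $V^k(s)+2H\sigma k$ is nondecreasing at every state, and hence so is $Q^k(s,a)+2H\sigma k$. Each increases by at most $R$ up to round $K$. Their difference is $A^k(s,a)$, which therefore has total variation at most $2R$. Replacing $A^k$ by $\hat A^k$ adds at most $4K\sigma\le2R$.

Finally, at the optimal action,
\[
\sum_{k<K}A^k\le\beta\sum_{k<K}(u_k+p_k)+2K\sigma\le\beta d_0+\beta\sum_{k<K}p_k+2K\sigma.
\]
Applying $\E^{\pi^*}_\mu$ and \eqref{eq:pdl} proves \eqref{eq:regret}.
\end{proof}

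\subsection{Proof of Lemma \ref{lem:speed}}
\begin{proof}
For all real $t$ we have $\min\{t^2,1\}\le e\,(e^t-1-t)$. Since $\eta\hat A=u+p$ and $p\ge0$,
\[
\min\{(\eta\hat A)^2,1\}\le2\min\{u^2,1\}+2\min\{p^2,1\}\le2e\,(e^u-1-u)+2p.
\]
By \eqref{eq:meanp}, the right side has $\pi$-expectation $(2e+2)\E_\pi[p]\le8\E_\pi[p]$. Let $c$ be the point nearest to $\eta\E_\pi\hat Q$ in the unit interval containing $\eta\hat Q(E)$. On $E$ we have $\min\{(\eta\hat A)^2,1\}\ge(\eta\hat Q-c)^2$. So the left side has expectation at least $\pi(E)v$, which proves \eqref{eq:var}.

If $\nu\ge\pi/M$, then $\E_\pi[p]\le M\lambda$ by \eqref{eq:kkt}, so $\lambda\ge v/(16M)$. If $u(a)>0$, then $p(a)\le\eta$, while $\nu\le M\pi$ gives $p(a)\ge\lambda e^{u(a)}/M$. Hence $e^{u(a)}\le16M^2\eta/v$. If $u(a)\le0$, then \eqref{eq:cap} holds because $v\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:on}}
\begin{proof}
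For $x\in[0,1]$ define
\[
L(x)=\sqrt{1+2\eta(1-x)},\qquad g(x)=e^{-L(x)},\qquad w(x)=g(x)/L(x).
\]
Then $L\ge1$ and $L'=-\eta/L$, so $g'=\eta w$. The function $w$ is increasing and lies in $(0,1]$. Hence $g$ is increasing and convex. Convexity and $g\ge0$ give, for all $x,x'\in[0,1]$,
\begin{equation}\label{eq:pot}
g(x)-g(x')\le w(x)\min\{\eta(x-x'),\,L(x)\}.
\end{equation}

Fix a state $s$. For every real $L$,
\begin{equation}\label{eq:trunc}
\min\{\eta A^k,L\}\le u_k+Me^L\lambda_k.
\end{equation}
This is clear if $u_k\ge L$. Otherwise, \eqref{eq:kkt} and $\nu_k\ge\pi_k/M$ give $\eta A^k\le u_k+M\lambda_ke^{u_k}\le u_k+Me^L\lambda_k$.

Let $\delta_k=V^*-V^k\in[0,1]$, and let $s'$ be the random successor of $(s,a^*_s)$. Then $A^k=\delta_k(s)-\E\delta_k(s')$. Apply Jensen's inequality, then \eqref{eq:pot} with $x=\delta_k(s)$ and $x'=\E\delta_k(s')$, and then \eqref{eq:trunc} with $L=L(x)$. Since $w(x)e^{L(x)}\le1$, we obtain
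\[
g(\delta_k(s))-\E g(\delta_k(s'))\le w(\delta_k(s))\,(d_k-d_{k+1})+M\lambda_k.
\]
The weights $w(\delta_k(s))$ are nonincreasing in $k$ by \eqref{eq:mono}, and $d_k\ge0$. Summation by parts and \eqref{eq:budget} therefore give
\[
\sum_{k<K}\big[g(\delta_k(s))-\E g(\delta_k(s'))\big]\le d_0+M\eta.
\]
Now apply $\E^{\pi^*}_\mu$. The left side telescopes along the trajectory, and $\delta_k=0$ at terminal states. Using Jensen's inequality and $\Delta_K\le\Delta_k$,
\[
K\,[g(\Delta_K)-g(0)]\le\sum_{k<K}\E_{s\sim\mu}[g(\delta_k(s))-g(0)]\le D+M\eta H.
\]
Since $\eta\ge1$, we have $L(0)-L(\eps)\ge\eta\eps/L(0)\ge\eps/\sqrt3$. Hence $g(\eps)-g(0)\ge g(\eps)(1-e^{-\eps/\sqrt3})\ge\eps g(\eps)/3$. Under \eqref{eq:onupper} it follows that $g(\Delta_K)\le g(\eps)$, and so $\Delta_K\le\eps$.

When $H,D\le\eta$, the prefactor in \eqref{eq:onupper} is polynomial in $\eta$. This proves the upper bound in \eqref{eq:law}. For the lower bound, apply Theorem~\ref{thm:lower}(a) with any $t<\sqrt{2(1-\eps)}$, and let $t$ increase to that value.
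\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

The following lemma bounds the total cost of all recoveries of the optimal action.

\begin{lemma}\label{lem:ladder}
Fix a state $s$ and let $\sigma\ge0$. Suppose that $c>0$ and a nondecreasing function $z:(0,1]\to[0,B]$ satisfy, for all $k<K$,
\[
q_{k+1}>c\,\nu_k(a^*_s|s)\quad\Longrightarrow\quad z(q_{k+1})\ge z(q_k)+1.
\]
Then $\beta\sum_{k<K}p_k\le R\,\big(3B+c(1+B)\big)$.
\end{lemma}

\begin{proof}
Put $h_k=z(q_{k+1})-z(q_k)$. We claim that in every round
\begin{equation}\label{eq:charge}
\beta p_k\le\hat A^kh_k+c(1+B)\beta\lambda_k.
\end{equation}
Recall that $\hat A^k=\beta(u_k+p_k)$ with $p_k\ge0$.

Suppose first that $q_{k+1}>c\,\nu_k(a_s^*|s)$. Then $h_k\ge1$, so $u_k>0$ and $0\le\beta p_k\le\hat A^k\le\hat A^kh_k$.

Otherwise $p_k\le c\lambda_k$ by \eqref{eq:kkt}, which proves \eqref{eq:charge} unless $\hat A^kh_k<0$. If $h_k>0$, then $u_k>0$ and $\hat A^k>0$. So a negative product requires $h_k<0<\hat A^k$. In that case $u_k<0$, so $\hat A^k<\beta p_k\le c\beta\lambda_k$ and $\hat A^kh_k\ge-cB\beta\lambda_k$. Thus \eqref{eq:charge} holds here too.

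Subtract $B/2$ from $z$ and sum by parts. By \eqref{eq:budget},
\[
\sum_{k<K}\hat A^kh_k\le\frac B2\Big(|\hat A^0|+|\hat A^{K-1}|+\sum_{k=1}^{K-1}|\hat A^k-\hat A^{k-1}|\Big)\le\frac B2(2+4R)\le3BR.
\]
Summing \eqref{eq:charge} and using $\beta\sum_{k<K}\lambda_k\le R$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Fix $s$ and let $b=2\alpha q_0\le1$. Then $\nu_k(a^*_s|s)\ge\frac12\max\{q_k,b\}$. So Lemma~\ref{lem:ladder} applies with
\[
c=2e,\qquad z(q)=\log\big(\max\{q,b\}/b\big),\qquad B=\log(1/b).
\]
It gives $\beta\sum_{k<K}p_k\le9R(1+B)\le9R\,(d_0+\log(2/\alpha))$. Let $S=D+H\log(2/\alpha)$, so that $S\ge\max\{1,\beta D\}$. By \eqref{eq:regret},
\[
\sum_{k<K}\Delta_k\le\beta D+9RS+2HK\sigma\le10RS.
\]
Dividing by $K$ proves the second claim. When $\sigma=0$, the first follows by monotonicity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:temp}}
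\begin{proof}[Proof of (a)]
Let $W=|\mathcal A|^\kappa$. By concavity $\sum_a\pi_k(a|s)^{1-\kappa}\le W$, so $\nu_k(a^*_s|s)\ge q_k^{1-\kappa}/W\ge q_k/W$. If $u_k<0$, then $p_k\le W\lambda_k$, and hence $-u_k\le\eta+W\lambda_k$. By \eqref{eq:budget}, $d_k\le\bar d:=d_0+\eta(K+W)$ for all $k\le K$.

If $q_{k+1}>eW\nu_k(a^*_s|s)$, then $d_{k+1}<(1-\kappa)d_k-1$. This implies
\[
1+\kappa d_{k+1}<(1-\kappa)(1+\kappa d_k)\le e^{-\kappa}(1+\kappa d_k).
\]
So Lemma~\ref{lem:ladder} applies with
\[
c=eW,\qquad z(q)=\frac1\kappa\log\frac{1+\kappa\bar d}{1+\kappa\min\{\log(1/q),\bar d\}},\qquad B=\frac1\kappa\log(1+\bar d)\ge1.
\]
It gives $\beta\sum_{k<K}p_k\le9WB$. Along a trajectory of $\pi^*$, each $d_0(s_t)$ is at most $\sum_{t'}d_0(s_{t'})$, which has mean $D$. Jensen's inequality therefore gives $\E^{\pi^*}_\mu[\log(1+\bar d)]\le H\log(1+D+\eta(K+W))$. The claim follows from \eqref{eq:regret}.
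\end{proof}

\begin{proof}[Proof of (b)]
Let $\zeta=1/\tau>1$. Choose $\zeta'$ with $\max\{1,\zeta-1\}<\zeta'<\zeta$, and put $N=2/(\zeta-\zeta')>2$. Write $\pi=(q,1-q-w,w)$ for the probabilities of arms $1,2,3$. We show that the region
\[
\mathcal R=\{0<w\le w_0,\ 0<q\le w^N\}
\]
is invariant if $w_0\le1/4$ is small enough in terms of $\eta,\zeta,\zeta'$.

In $\mathcal R$ we have $q\le w/4$, $\pi(2)\ge11/16$ and $V^\pi=\frac12-\frac{w-q}2<\frac12$. Also $3w/8\le A^\pi(2)\le w/2$ and $u(2)\le-\log\pi(2)\le2w$. Since $\eta\ge8$, this gives $p(2)\ge w$. By \eqref{eq:kkt},
\begin{equation}\label{eq:ratio}
p(a)=p(2)\,\frac{\pi^+(a)}{\pi^+(2)}\Big(\frac{\pi(2)}{\pi(a)}\Big)^{\zeta}.
\end{equation}

Suppose $q^+>q^{\zeta'}$. Then \eqref{eq:ratio} gives $p(1)\ge2^{-\zeta}wq^{-2/N}\ge2^{-\zeta}q^{-1/N}$. But the definition of $p$ gives $p(1)\le\eta+(\zeta'-1)\log(1/q)$. These bounds conflict when $w_0$, and hence $q$, is small. So $q^+\le q^{\zeta'}$.

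Since $A^\pi(3)<0$, we also have $w^+\le w$. Therefore $\pi^+(2)\ge\pi(2)\ge1/2$ and $p(2)\le\eta w/2$. Suppose $w^+<w^{\zeta'}$. Then \eqref{eq:ratio} gives $p(3)\le\eta w^{1+\zeta'-\zeta}\le\eta$. But the definition of $p$ gives $p(3)\ge-\eta+(\zeta'-1)\log(1/w)$. These bounds also conflict when $w_0$ is small. So $w^+\ge w^{\zeta'}$.

It follows that $q^+\le w^{N\zeta'}\le(w^+)^N$, so $\pi^+\in\mathcal R$. For any $\pi_0\in\mathcal R$ we conclude that $V^k<1/2$ and $q_k\le q_0^{(\zeta')^k}$ for all $k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}
\begin{proof}
We show by induction on $j$ that $\pi_k(\go|s_j)\le\beta$ for all integers $0\le k<T_j$. This implies $V^k(s_j)\le x_j+\beta$ for those $k$. For $j=0$ only $k=0$ occurs.

Let $j\ge1$ and work at $s_j$. Suppose that $q_0,\dots,q_k\le\beta$ and $k+1<T_j$. For $i\le k$, the $\pi_i$-average of $\hat Q^i$ is at least $(1-\beta)(x_j-\beta)\ge x_j-2\beta$. If also $i<T_{j-1}$, then $\hat Q^i(s_j,\go)=V^i(s_{j-1})\le x_{j-1}+\beta$, and therefore
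\[
u_i\le\eta\hat A^i\le\eta(x_{j-1}-x_j+3\beta)=-\gamma L_j.
\]
The number of such rounds is $n=\min\{k+1,\lceil T_{j-1}\rceil\}\ge(k+1)/(1+\gamma)$. In the remaining rounds $i\le k$ we have $u_i\le L_j$ by \eqref{eq:hyp}. Hence
\[
\log(q_{k+1}/q_0)\le-\gamma L_jn+L_j(k+1-n)\le0.
\]
So $q_{k+1}\le\beta$, which completes both inductions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{The exits.} For $j\ge1$ choose an integer $N_j\in[1,T_j]$. Give $s_j$ the exits $a\in\{0,\dots,N_j\}$, with rewards $x_j-\beta+\beta a/T_j$. Conditionally on exiting, let $\pi_0$ draw $a$ from $\mathrm{Binomial}(N_j,1/2)$. Set
\[
L_j=\log(T_j^2/N_j)+\ell,\qquad \ell=\log\eta+28M.
\]

\emph{Verification of \eqref{eq:hyp}.} Work at $s_j$, and suppose that $k<T_j$ and $q_i\le\beta$ for all $i\le k$. Then $V^i(s_j)\in[x_j-2\beta,x_j+\beta]$ for $i\le k$, so \eqref{eq:mono} gives $\sum_{i<k}\lambda_i\le3$. Each exit has $u_i(a)\le\eta A^i(s_j,a)\le2$. By \eqref{eq:kkt},
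\[
0\le P(a):=\sum_{i<k}p_i(a)\le Me^2\sum_{i<k}\lambda_i\le23M.
\]
Let $\rho_k$ be $\pi_k$ conditioned on exiting. The exit rewards do not change with time, so $\rho_k(a)\propto\rho_0(a)e^{ka/T_j-P(a)}$. Hence $\rho_k\ge e^{-23M}\tilde\rho_k$, where $\tilde\rho_k(a)\propto\rho_0(a)e^{ka/T_j}$.

The law $\tilde\rho_k$ is binomial with log-odds $k/T_j\in[0,1]$, so its variance is at least $N_j/6$. The variance of $\eta Q^k$ under $\rho_k$ is therefore at least $e^{-23M}N_j/(6T_j^2)$. Apply \eqref{eq:cap} with $E$ the set of exits. Since $\log(96M^2)\le5M$,
\[
u_k\le\log\big(96M^2e^{23M}\eta\,T_j^2/N_j\big)\le L_j.
\]
Thus Lemma~\ref{lem:chain} applies whenever $x_m<1$. It remains to choose the parameters.

\emph{Part (a).} Take $N_j=\lfloor T_j\rfloor\ge T_j/2$, $\gamma=\eta^{-1/4}$ and $m=\lceil t\eta^{3/4}\rceil$. Then $L_j\le j\gamma+\ell+1$, and
\[
x_m\le\beta\Big(\frac{\gamma^2m(m+1)}2+\gamma m(\ell+1)+3m\Big)=\frac{t^2}2+o(1),\qquad \log T_m=(t+o(1))\sqrt\eta.
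\]
For small $\beta$ we have $x_m<1$, and both $H=m+1$ and $D=H\log\eta$ are at most $\eta$.

\emph{Part (b).} Take $N_j=1$ and $m=H-1$. For $\gamma=1$ we have $T_m=2^{H-1}$ and
\[
x_m=\beta\big(m(m+1)\log2+m(\ell+3)\big)\le\log2+\sqrt\beta\,(\ell+3).
\]
For $\gamma=\eta/(4H^2\log\eta)$ we have $T_m\ge\gamma^{H-1}$. If $\beta$ is small in terms of $M$, then $\ell\le2\log\eta$ and $1+\gamma\le\eta$. So $L_j\le2H\log\eta$ and $x_m\le\frac12+3\sqrt\beta$. With either choice, $x_m+\beta\le3/4$ once $\beta\le\beta_0(M)$. Use the choice that gives the larger $T_m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}
\begin{proof}
Give each $s_j$ two exits that pay $x_j$ and have equal base probability. Let the critic be exact, except that at each $s_j$ with $j\ge1$ it lowers the currently more likely exit by $\sigma$, breaking ties arbitrarily. Put $\theta=\eta\sigma\le1$.

For $\nu=\pi$, condition \eqref{eq:kkt} reads $u+\lambda e^u=\eta\hat A$. The left side is increasing in $u$ with slope at least one. So each round moves the log-odds of the two exits by at most $\theta$, in favor of the less likely one. They start at $0$ and hence stay in $[-\theta,\theta]$.

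The variance in Lemma~\ref{lem:speed} is therefore at least $\theta^2/6$, and \eqref{eq:hyp} holds with $L_j=\log(96\beta/\sigma^2)$. Since $\beta\le1/4$, we have $L_j+3\le2\log(22/\sigma)$. Take $\gamma=1$. Then $x_m\le1/2$ and $T_m=2^m$, and Lemma~\ref{lem:chain} gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:off}}
\begin{proof}
Let $\theta=1/(K+8)$, so that $G=400\eta/\theta^2$. The optimal arm pays $1$. The two other arms, which we call exits, pay $\beta\theta$ and $0$ and have equal base probability. Let $\omega_k$ be their log-odds under $\pi_k$. We prove by induction that for all $k\le K$,
\[
|\omega_k|\le1,\qquad q_k\le\begin{cases}Ge^{-D}&\text{in case (a)},\\ G^ke^{-D}&\text{in case (b)}.\end{cases}
\]
In both cases this implies $q_k\le1/G$. The claim holds for $k=0$. Assume it holds up to some $k<K$.

Each exit has probability at least $(1-1/G)/(1+e)\ge1/4$ under $\pi_0,\dots,\pi_k$, and hence under $\nu_0,\dots,\nu_k$. So the residual of an exit in round $i\le k$ lies in $[0,4\lambda_i]$. By \eqref{eq:var}, the $\pi_k$-average residual in round $k$ is at least $(1-1/G)\theta^2/48\ge\theta^2/50$.

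Suppose $q_{k+1}>q_k$. Then the optimal arm has residual at most $\eta$, so
\[
\theta^2/50\le\eta q_k+4\lambda_k\le\theta^2/400+4\lambda_k.
\]
Hence $\lambda_k\ge\theta^2/400$, and \eqref{eq:kkt} gives $q_{k+1}\le\eta\,\nu_k(a^*)/\lambda_k\le G\nu_k(a^*)$. In all cases, then, $q_{k+1}\le\max\{q_k,G\nu_k(a^*)\}$. This proves the bound on $q_{k+1}$ in both (a) and (b).

By \eqref{eq:mono}, $\sum_{i\le k}\lambda_i\le\eta V^{k+1}\le\theta+\eta q_{k+1}\le2\theta$. Therefore
\[
|\omega_{k+1}|\le(k+1)\theta+4\sum_{i\le k}\lambda_i\le(K+8)\theta=1,
\]
which completes the induction. Finally $V^K\le2\beta\theta<1/2$, so $\Delta_K>1/2$.
\end{proof}

\end{document}
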